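# A Short Proof That Log Optimal Portfolios Are Game-Theoretically Optimal

Claude

*Autonomous unpublished manuscript*

We give a short proof of Bell and Cover's theorem that a log optimal portfolio, combined with optimal strategies for an underlying game of fair gambles, solves the stock market game whose payoff is a function of the ratio of capitals. As in the original, the portfolio and those strategies are assumed to exist. The proof adds a little of the rival portfolio to the log optimal one and sells nothing. The gain is then nonnegative, so one can pass to the limit without truncating or estimating it. The multistage version follows for conditionally log optimal portfolios.

(PORTFOLIO; COMPETITIVE OPTIMALITY; FAIR RANDOMIZATION)

## 1. Introduction

Suppose two investors, each holding one unit of capital, compete in a market of $m$ stocks whose returns $\mathbf X=(X_1,\dots,X_m)\ge 0$ have a known distribution. A portfolio is a point $\mathbf b$ of the simplex $\mathbf B=\{\mathbf b: b_i\ge0,\ \sum b_i=1\}$, and it returns $S=\mathbf b^t\mathbf X$. A random variable $W$ is *fair* if $W\ge0$ and $EW\le1$.

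In the *stock market $\phi$-game*, player $i$ trades the initial unit for a fair $W_i$ and invests the proceeds in a portfolio $\mathbf b_i$. The variables $W_1,W_2,\mathbf X$ are independent, and player 2 pays player 1

$$E\phi\!\left(\frac{W_1\mathbf b_1^t\mathbf X}{W_2\mathbf b_2^t\mathbf X}\right).$$

Removing the market leaves the *primitive $\phi$-game*, with payoff $E\phi(W_1/W_2)$.

The main theorem of Bell and Cover (1988, Theorem 3) states that if $\phi$ is nondecreasing, $W_1^*,W_2^*$ solve the primitive game, and $\mathbf b^*$ is log optimal, then $(W_1^*,\mathbf b^*)$ and $(W_2^*,\mathbf b^*)$ solve the market game, and the two games have the same value. The work lies in showing that $S/S^*$ is fair for every portfolio, where $S^*=\mathbf b^{*t}\mathbf X$.

Our argument is as follows. The holding $S^*+S/k$ costs $1+1/k$, so log optimality limits its expected log advantage over $S^*$ to $\ln(1+1/k)$. This advantage is never negative. Multiplying by $k$ and applying Fatou's lemma gives $E(S/S^*)\le1$.

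§2 fixes conventions for the primitive game. §3 gives the argument just described, and §4 deduces the main theorem. §5 treats multistage play and posterior randomization together, and §6 shows why small perturbations are needed. No result of portfolio theory is assumed.

Earlier proofs move a fraction $\lambda$ of the capital out of $S^*$ and into $S$. They study $\ln(1-\lambda+\lambda S/S^*)$, which can take either sign. Bell and Cover (1988, Theorem 2) control it by truncation and a second-order expansion, Cover and Thomas (2006, §16.2) differentiate under the expectation, and Fontana and Runggaldier (2021, Theorem 2.9) use $\ln x\ge(x-1)/x$. The simplest proof we know, and the closest to ours, is that of Larsson, Ramdas and Ruf (2025, Proposition 2.4), also given by Ramdas (2026, Theorem 3.2). It divides by $\lambda$, restricts to $\lambda\le\frac12$, bounds the quotient below by $\lambda^{-1}\ln(1-\lambda)$, bounds that by a constant, and then applies Fatou's lemma.

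We keep their mixtures and their use of Fatou's lemma, but take the cost of the holding outside the expectation first. This removes the restriction and both bounds. The saving is modest, since their proof is already short, but it leaves nothing to estimate. Using scale invariance to remove a normalization is a familiar device in likelihood estimation; see Silverman (1982) and Kim et al. (2020, §3.1). The substitution in §4 is Bell and Cover's. The successive conditioning in §5 is the supermartingale argument of Finkelstein and Whitley (1981) and Algoet and Cover (1988); see also Ramdas (2026, §4.2).

## 2. Solutions of the Primitive $\phi$-Game

Let $\phi:[0,\infty]\to[-\infty,\infty]$ be a Borel function. Every nondecreasing function qualifies. Since a player may be ruined, we set $a/0=\infty$ for $a>0$ and give $0/0$ any fixed value in $[0,\infty]$. A ratio is then unchanged when both of its terms are divided by the same positive finite number.

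DEFINITION. Independent fair variables $W_1^*,W_2^*$ *solve* the primitive $\phi$-game, with value $v_\phi$, if

$$E\phi(W/W_2^*)\le v_\phi\le E\phi(W_1^*/W) \tag{2.1}$$

for every fair $W$ independent of the starred variable it faces. The existence of these expectations is part of the definition.

This is the usual saddlepoint condition. We use nothing else about $\phi$.

## 3. Log Optimality in Convex Families

Let $\mathbf S$ be a convex set of finite nonnegative random variables on one probability space.

DEFINITION. A member $S^*$ of $\mathbf S$ is *log optimal* if $S^*>0$ almost surely and

$$E\ln(S/S^*)\le0\qquad\text{for all } S\in\mathbf S. \tag{3.1}$$

EXAMPLE. The family $\{\mathbf b^t\mathbf X:\mathbf b\in\mathbf B\}$ is convex, and we call $\mathbf b^*$ log optimal when $S^*=\mathbf b^{*t}\mathbf X$ is. If $\mathbf b^*$ maximizes $E\ln\mathbf b^t\mathbf X$ and the maximum is finite, then $S^*>0$ almost surely and (3.1) follows by subtraction.

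Condition (3.1), which is the one in Bell and Cover's Theorem 2, also supplies the right meaning when the maximum is infinite. Mere maximization can then be vacuous: if $\mathbf X=(Y,2Y)$ with $Y\ge1$ and $E\ln Y=\infty$, every portfolio is a maximizer.

**THEOREM 1.** *If $S^*$ is log optimal in the convex family $\mathbf S$, then $S/S^*$ is fair for every $S\in\mathbf S$.*

REMARK. We use Fatou's lemma in its basic form: if $0\le Z_k\to Z$ almost surely, then $EZ\le\liminf EZ_k$.

PROOF. Put $R=S/S^*$. For $k=1,2,\dots$, the mixture $(kS^*+S)/(k+1)$ lies in $\mathbf S$, and its ratio to $S^*$ is $(1+R/k)/(1+1/k)$. So (3.1) reads

$$E\ln(1+R/k)\le\ln(1+1/k).$$

Since $0\le k\ln(1+r/k)\to r$ for every $r\ge0$, Fatou's lemma gives

$$ER\le\liminf_{k\to\infty}\,kE\ln(1+R/k)\le\lim_{k\to\infty}k\ln(1+1/k)=1.\qquad\blacksquare$$

The converse, which we do not need, is immediate from $\ln R\le R-1$.

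## 4. Solution of the Stock Market $\phi$-Game

We can now prove the main theorem.

**THEOREM 2** (Bell and Cover). *Suppose $W_1^*,W_2^*$ solve the primitive $\phi$-game with value $v_\phi$, and $\mathbf b^*$ is log optimal. Then the stock market $\phi$-game has value $v_\phi$, and $(W_1^*,\mathbf b^*)$ and $(W_2^*,\mathbf b^*)$ are optimal strategies.*

REMARK. Stocks may become worthless, $\mathbf b^*$ may lie on the boundary of $\mathbf B$, and no moments of $\mathbf X$ are required. Monotonicity of $\phi$ plays no part, here or in the original proof.

PROOF. Let one player use $(W_i^*,\mathbf b^*)$ and the other any strategy $(W,\mathbf b)$. Write $S=\mathbf b^t\mathbf X$ and $Z=WS/S^*\ge0$. By independence and Theorem 1, $EZ=EW\cdot E(S/S^*)\le1$. Thus $Z$ is fair, and as a function of $(W,\mathbf X)$ it is independent of $W_i^*$. By (2.1),

$$E\phi\!\left(\frac{WS}{W_2^*S^*}\right)=E\phi\!\left(\frac{Z}{W_2^*}\right)\le v_\phi\le E\phi\!\left(\frac{W_1^*}{Z}\right)=E\phi\!\left(\frac{W_1^*S^*}{WS}\right).$$

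So player 2 concedes at most $v_\phi$, and player 1 secures at least $v_\phi$. $\blacksquare$

## 5. Multistage Games and Posterior Randomization

Now let $\mathbf X_1,\dots,\mathbf X_n\in\mathbf R_+^m$ have any joint distribution, and let $F_j$ be the conditional distribution of $\mathbf X_j$ given $\mathbf X_1,\dots,\mathbf X_{j-1}$. Call Borel portfolio rules $\mathbf b_j^*(\mathbf X_1,\dots,\mathbf X_{j-1})$ *conditionally log optimal* if, for almost every past, $\mathbf b_j^*$ is log optimal under $F_j$. Their return $S_n^*=\prod_j\mathbf b_j^{*t}\mathbf X_j$ is almost surely positive.

We let the opponent gamble before and after every period, multiplying current capital by factors $V_0,\dots,V_n\ge0$. The variables are revealed in the order

$$V_0,\ \mathbf X_1,\ V_1,\ \dots,\ \mathbf X_n,\ V_n. \tag{5.1}$$

The rules are as follows.

(a) Each $V_j$ has conditional mean at most 1 given the variables before it.

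(b) The portfolio $\mathbf b_j$ is a Borel function of the variables before $\mathbf X_j$.

(c) Given the variables before it, $\mathbf X_j$ still has distribution $F_j$. That is, the gambles do not foretell the market.

The opponent finishes with $T=V_0\prod_{j=1}^n(\mathbf b_j^t\mathbf X_j)V_j$. These rules let the opponent react to the log optimal player's portfolios and returns, since those are functions of the market's past.

**THEOREM 3.** *Suppose the $\mathbf b_j^*$ are conditionally log optimal, and $W_1^*,W_2^*$ solve the primitive $\phi$-game and are drawn independently of the sequence* (5.1). *Then, for every opponent obeying* (a)–(c),

$$E\phi\!\left(\frac{T}{W_2^*S_n^*}\right)\le v_\phi\le E\phi\!\left(\frac{W_1^*S_n^*}{T}\right).$$

REMARK. Bell and Cover's Theorem 4 is the case $V_1=\dots=V_n=1$. Their Theorem 5 is the case $n=1$, $V_0=1$. The gamble $W_i^*$ may be taken first or last, but the opponent must not see its outcome before finishing; see Ramdas (2026, Example 4.4).

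PROOF. With $R_j=\mathbf b_j^t\mathbf X_j/\mathbf b_j^{*t}\mathbf X_j$, we have

$$T/S_n^*=V_0R_1V_1\cdots R_nV_n.$$

Given the variables before $\mathbf X_j$, both portfolios in $R_j$ are fixed and $\mathbf X_j$ has distribution $F_j$. So $R_j$ has conditional mean at most 1, by Theorem 1. Rule (a) gives the corresponding bound for $V_j$. All factors are nonnegative, and integrating out the variables of (5.1) from right to left yields $E(T/S_n^*)\le1$.

Thus $T/S_n^*$ is fair and independent of $W_i^*$. Substitute it for $W$ in (2.1). $\blacksquare$

## 6. Example: The Need for Small Perturbations

Could a proof of Theorem 2 avoid the fairness of $S/S^*$? Take $\phi(t)=t$. Every fair $W$ satisfies $EW\le1\le E(1/W)$, the second inequality by Jensen's, so $W_1^*=W_2^*=1$ solve the primitive game with value 1. Theorem 2 then asserts $E(S/S^*)\le1$ for every portfolio. Any proof of the theorem therefore establishes this inequality.

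Could one fixed mixture replace the limit in Theorem 1? Let $\mathbf X=(1,R)$, where $R$ equals $0$ or $2+\delta$ with equal probabilities and $\delta>0$. Placing a fraction $\lambda$ in the second stock gives

$$E\ln(1-\lambda+\lambda R)=\tfrac12\ln\bigl(1+\delta\lambda-(1+\delta)\lambda^2\bigr),$$

which is at most 0 whenever $\delta/(1+\delta)\le\lambda\le1$. The first stock thus passes the test (3.1) against all these mixtures, although $ER=1+\delta/2>1$. Since $\delta$ is arbitrary, no set of mixing weights bounded away from zero serves for all markets.

## 7. Conclusions

Given a log optimal portfolio and a solution of the primitive game, Bell and Cover's theorem rests on the compound interest limit $(1+r/k)^k\to e^r$, taken at $r=S/S^*$ for the gain and at $r=1$ for the cost. Because the gain is nonnegative, Fatou's lemma compares the two limits directly. Any opponent's capital, measured in units of $S^*$, is therefore a fair gamble, and the primitive strategies already guard against every such gamble.
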